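\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,\,#2\right\rangle}

\title{Convergence of Quantized SGDM with One Tangent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storing the momentum of an optimizer in a few bits saves memory, but adds a rounding error at every step. Li, Chen and Zhu bound the effect of this error for SGD with momentum on smooth convex objectives. Existing proofs of such bounds expand the distance from a virtual iterate to the minimizer, split the cross term, and offset a squared gradient norm by co-coercivity. In this work, we replace these steps with a three-line calculation, which evaluates the tangent plane at the current iterate at a single test point. The proof is self-contained and gives the theorem of Li, Chen and Zhu for all stated learning rates, with at most half of their noise term. Smoothness enters only through a quadratic upper bound at the minimizer, so the same calculation also covers nonsmooth Lipschitz objectives.
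\end{abstract}

\section{Introduction}

Low-bit optimizers keep their states in compressed form between updates~\cite{dettmers,li}. Alongside their 4-bit optimizers, Li, Chen and Zhu~\cite[Theorem~1]{li} give a guarantee for SGD with momentum (SGDM) under unbiased quantization. On a smooth convex objective, the expected error of the averaged iterate is $O(1/T)$ plus a term proportional to the learning rate and the total variance.

Several proofs of bounds of this type are available, all following the heavy-ball analysis of Ghadimi, Feyzmahdavian and Johansson~\cite{ghadimi}. The simplest stochastic version we know is the heavy-ball case of Wang and Yurtsever~\cite[Theorem~1]{wang}. These proofs compare the current iterate separately with the previous iterate and with the minimizer. The second comparison must also pay for a squared gradient norm, and for this they quote the co-coercivity inequality for smooth convex functions.

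In this work, we make only one comparison. With the minimizer at the origin, learning rate $\alpha$ and momentum parameter $\beta$, we compare the iterate $\theta_t$ with the \emph{test point}
\[
  \beta\theta_{t-1}+\alpha\nabla f(\theta_t).
\]
This point combines the previous iterate with a step \emph{uphill} from the minimizer. Bounding $f$ there from below by its tangent plane, and from above by convexity, gives an inequality that is ready to be summed. There is no cross term to split and no appeal to co-coercivity.

\section{Preliminaries}

Alg.~\ref{alg:sgdm} restates quantized SGDM~\cite[Algorithm~2]{li}. The random map $Q$ is compression followed by decompression. We write $m_t$ for the momentum before rounding and $\tilde m_t$ for the value read back at the next step.

\begin{algorithm}[ht]
\caption{Quantized SGDM}
\label{alg:sgdm}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Rb^p$, $\alpha>0$, $\beta\in[0,1)$, and $m_0=\tilde m_0=0$
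\FOR{$t=1,\dots,T$}
  \STATE Draw a stochastic gradient $g_t=g(\theta_{t-1})$
  \STATE $m_t\leftarrow\beta\tilde m_{t-1}+g_t$
  \STATE $\theta_t\leftarrow\theta_{t-1}-\alpha m_t$
  \STATE $\tilde m_t\leftarrow Q(m_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As usual, each call to $g$ or $Q$ uses fresh randomness. We write $\Eb_t$ for expectation given the history up to the computation of $\theta_t$, before $m_t$ is rounded. We set $\theta_{-1}=\theta_0$, so that $\theta_t-\theta_{t-1}=-\alpha m_t$ for every $t\ge0$.

\section{Theoretical Analysis}

We work under the five assumptions of~\cite{li}.
\begin{enumerate}\itshape
\item (Convexity) $f:\Rb^p\to\Rb$ is convex and attains its minimum $f_*$ at $\theta_*$. Uniqueness of $\theta_*$ is not needed.
\item (Smoothness) $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\item (Gradient noise) $\Eb[g(\theta)]=\nabla f(\theta)$ and $\Eb\norm{g(\theta)-\nabla f(\theta)}^2\le\sigma^2$ for all $\theta$.
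\item (Quantizer mean) $\Eb[Q(x)]=x$ for all $x$.
\item (Quantizer variance) $\Eb\norm{Q(x)-x}^2\le\sigma_m^2$ for all $x$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--5 hold and $0<\alpha\le(1-\beta)/L$. Put $s^2=\sigma^2+\beta^2\sigma_m^2$. For every $T\ge1$, the average $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$ of the iterates of Alg.~\ref{alg:sgdm} satisfies
\[
 \Eb[f(\bar\theta_T)-f_*]\le
 \frac1{2T}\left(\frac{L\beta}{1-\beta}+\frac{1-\beta}{\alpha}\right)\norm{\theta_0-\theta_*}^2
 +\frac{\alpha s^2}{2(1-\beta)}.
\]
\end{theorem}

Theorem~1 of~\cite{li} is this statement with $s^2/2$ replaced by the larger quantity $\sigma^2+\sigma_m^2$.

\subsection{Proof of Theorem~\ref{thm:main}}

Translate so that $\theta_*=0$ and $f_*=0$. Since $\nabla f(0)=0$, Assumption~2 gives
\begin{equation}\label{eq:upper}
 0\le f(x)=\int_0^1\ip{\nabla f(rx)}{x}\,dr\le\frac L2\norm{x}^2 .
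\end{equation}

\begin{lemma}\label{lem:tangent}
For any $x,\theta\in\Rb^p$, with $u=\theta-\beta x$ and $d=\nabla f(\theta)$,
\[
 f(\theta)\le\beta f(x)+\frac{\norm{u}^2-\norm{u-\alpha d}^2}{2\alpha}.
\]
\end{lemma}

\begin{proof}
Evaluate the tangent plane at $\theta$ at the point $\beta x+\alpha d$:
\begin{align*}
 f(\theta)
 &\le f(\beta x+\alpha d)+\ip{d}{u-\alpha d}
   &&\text{(tangent inequality)}\\
 &\le \beta f(x)+(1-\beta)f\Big(\frac{\alpha d}{1-\beta}\Big)+\ip{d}{u-\alpha d}
   &&\text{(convexity)}\\
 &\le \beta f(x)+\frac\alpha2\norm{d}^2+\ip{d}{u-\alpha d}
   &&\text{(Eq.~\ref{eq:upper} and $\alpha L\le1-\beta$)}.
\end{align*}
The last two terms add up to $(\norm{u}^2-\norm{u-\alpha d}^2)/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $m_{t+1}=\beta m_t+\nabla f(\theta_t)+\xi_t$, where
\[
 \xi_t=\big(g_{t+1}-\nabla f(\theta_t)\big)+\beta(\tilde m_t-m_t).
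\]
Both summands are centered under $\Eb_t$, and the first remains centered given $\tilde m_t$. They are therefore orthogonal, so $\Eb_t\xi_t=0$ and $\Eb_t\norm{\xi_t}^2\le s^2$. Multiplying the recursion for $m_{t+1}$ by $-\alpha$ shows that $u_t=\theta_t-\beta\theta_{t-1}$ satisfies
\[
 u_{t+1}=u_t-\alpha\nabla f(\theta_t)-\alpha\xi_t,
 \qquad\text{hence}\qquad
 \Eb_t\norm{u_{t+1}}^2\le\norm{u_t-\alpha\nabla f(\theta_t)}^2+\alpha^2s^2 .
\]
Lemma~\ref{lem:tangent} with $x=\theta_{t-1}$ and $\theta=\theta_t$ now gives
\[
 f(\theta_t)+\frac{\Eb_t\norm{u_{t+1}}^2}{2\alpha}
 \le\beta f(\theta_{t-1})+\frac{\norm{u_t}^2}{2\alpha}+\frac{\alpha s^2}{2}.
\]
All terms are nonnegative, and by induction on $t$ they have finite expectation. Take expectations and sum over $0\le t<T$. As $\theta_{-1}=\theta_0$ and $u_0=(1-\beta)\theta_0$, we obtain
\begin{equation}\label{eq:sum}
 (1-\beta)\sum_{t=0}^{T-1}\Eb f(\theta_t)
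 \le\beta f(\theta_0)+\frac{(1-\beta)^2}{2\alpha}\norm{\theta_0}^2+\frac{T\alpha s^2}{2}.
\end{equation}
Divide by $(1-\beta)T$, then apply Jensen's inequality on the left and Eq.~\ref{eq:upper} to $f(\theta_0)$.
\end{proof}

\subsection{Choosing the Test Point}

The proof is complete, and we now explain where its test point comes from. The epigraph of $f$ is convex. It contains the point $(x,f(x))$ and the graph of $\frac L2\norm{\cdot}^2$, so it also contains that paraboloid shrunk toward the point by the factor $1-\beta$. The shrunken paraboloid has vertex $(\beta x,\beta f(x))$ and curvature $L/(1-\beta)$. The condition on the learning rate says precisely that this curvature is at most $1/\alpha$. Hence
\[
 f(y)\le P_x(y):=\beta f(x)+\frac{\norm{y-\beta x}^2}{2\alpha}\qquad\text{for all }y .
\]
Every tangent plane of $f$ thus lies below $P_x$. For a plane of slope $d$, the vertical gap is smallest at $y=\beta x+\alpha d$, which is the test point. The potential that telescopes in the proof is the height $P_{\theta_{t-1}}(\theta_t)$.

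\subsection{Extensions}

\paragraph{Rounding before the update}
Suppose the parameter step uses the rounded momentum, so that $m_{t+1}=Q(\beta m_t+g_{t+1})$. Condition on the whole history up to $\theta_t$. Then $\xi_t=m_{t+1}-\beta m_t-\nabla f(\theta_t)$ is the gradient error plus a rounding error that is centered given $g_{t+1}$. The same proof applies with $s^2=\sigma^2+\sigma_m^2$, so the bound of~\cite{li} holds for this variant too.

\paragraph{Nonsmooth objectives}
Replace Assumption~2 by $f(x)-f_*\le\varepsilon+\frac L2\norm{x-\theta_*}^2$ for all $x$, and let the mean of $g(\theta)$ be a subgradient at $\theta$. The third line in the proof of Lemma~\ref{lem:tangent} gains the term $(1-\beta)\varepsilon$, and the right side of Eq.~\ref{eq:sum} gains $T(1-\beta)\varepsilon$. Therefore
\[
 \Eb[f(\bar\theta_T)-f_*]\le
 \frac{\beta(f(\theta_0)-f_*)}{(1-\beta)T}
 +\frac{(1-\beta)\norm{\theta_0-\theta_*}^2}{2\alpha T}
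 +\frac{\alpha s^2}{2(1-\beta)}+\varepsilon .
\]
For a $G$-Lipschitz objective and any $\alpha>0$, we may take $L=(1-\beta)/\alpha$ and $\varepsilon=G^2/(2L)$, because $Gr\le G^2/(2L)+Lr^2/2$. With $\sigma_m=0$, this recovers the heavy-ball case of Yang, Lin and Li~\cite[Theorem~1]{yang}, including its constants.

\section{Related Work}

\paragraph{Heavy-ball analyses}
The noiseless case of Theorem~\ref{thm:main} is due to Ghadimi et al.~\cite[Theorem~1]{ghadimi}. Up to scaling, $u_t$ is their virtual iterate $z_t=u_t/(1-\beta)$ and our potential is theirs. Stochastic versions of their argument appear in~\cite{yang,sebbouh,li,wang}. Wang and Yurtsever~\cite[Theorem~1]{wang} already have the factor $\frac12$ in the noise term for unquantized SGDM. Their proof, with $\gamma=0$ and $\eta=\alpha/(1-\beta)$, yields Theorem~\ref{thm:main} once rounding is counted as gradient noise. Counting it this way is standard for unbiased quantizers~\cite{nuqsgd}.

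Reduced to what the heavy-ball case needs, the earlier argument expands $\norm{z_{t+1}-\theta_*}^2$ and splits the cross term into multiples of $\ip{\nabla f(\theta_t)}{\theta_t-\theta_{t-1}}$ and $\ip{\nabla f(\theta_t)}{\theta_t-\theta_*}$. It bounds the first by convexity and the second by the co-coercivity inequality~\cite[Theorem~2.1.5]{nesterov04}
\begin{equation}\label{eq:coco}
 \ip{\nabla f(\theta)}{\theta-\theta_*}\ge f(\theta)-f_*+\frac1{2L}\norm{\nabla f(\theta)}^2 .
\end{equation}
It then collects the multiples of $\norm{\nabla f(\theta_t)}^2$ and checks their sign. Lemma~\ref{lem:tangent} replaces all of this, together with the proof of Eq.~\ref{eq:coco}. Indeed, Eq.~\ref{eq:coco} is the case $\beta=0$, $\alpha=1/L$ of the lemma. So the entire momentum step takes one line more than the inequality that earlier proofs quote as an input. Tab.~\ref{tab:compare} summarizes the comparison.

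\begin{table}[ht]
\centering
\small
\caption{Ingredients of the one-step estimate. The third row keeps only what the heavy-ball case needs. The second row reduces to it when the balancing parameter is fixed at $1$.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
 & Inequalities & Of these, & Cross term & Balancing\\
Proof & using $\nabla f(\theta_t)$ as a slope & co-coercivity & is split & parameter\\
\midrule
Li et al.~\cite{li} & 3 & 2 & yes & yes\\
Ghadimi et al.~\cite{ghadimi} (no noise) & 3 & 2 & yes & yes\\
Wang and Yurtsever~\cite{wang} & 2 & 1 & yes & no\\
\midrule
Lemma~\ref{lem:tangent} & 1 & 0 & no & no\\
\bottomrule
\end{tabular}
\end{table}

The proof in~\cite{li} requires $\alpha\le(1-\beta)(2-\rho)/(2L)$ for its balancing parameter $\rho$, and then sets $\rho=1$. As written, it therefore establishes the stated bound only for $\alpha\le(1-\beta)/(2L)$. Theorem~\ref{thm:main} confirms the statement on the whole interval.

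\paragraph{Other related techniques}
Goujaud, Taylor and Dieuleveut~\cite{goujaud} show that a quadratic upper bound at the minimizer can replace smoothness for the averaged subgradient method and for a deterministic heavy-ball method with varying parameters. They derive Eq.~\ref{eq:coco} by combining that bound with convexity, which is the case $\beta=0$ of our calculation. Their inequality would also extend the earlier argument to their function class. Comparing with a convex combination of an iterate and the minimizer is a classical device~\cite{nesterov13}, and the view of momentum as iterate averaging is developed in~\cite{sebbouh}. Our contribution is the test point $\beta\theta_{t-1}+\alpha\nabla f(\theta_t)$, which handles the momentum term and the gradient norm in one comparison. We have not seen it used in earlier analyses of SGDM.

\section{Conclusions, Limitations, and Broader Impact}

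The convergence theorem for quantized SGDM follows from one tangent inequality per step, a variance bound and a telescoping sum.

\paragraph{Limitations}
What is new here is the proof of the one-step estimate, while the rate and the potential were known. Like the theorem of~\cite{li}, our result concerns SGDM with a convex objective and an unbiased quantizer of uniformly bounded variance. It does not cover round-to-nearest quantization or AdamW.

\paragraph{Broader Impact}
This work changes no algorithm. Its likely use is in teaching, where the smooth and Lipschitz guarantees for momentum can be presented through one short calculation.

\end{document}
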